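# Seeded intermediate sampling: the exact trade-off between marginals and domain size

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that we need many samples from a distribution over $k$-element subsets of $n$ items, and that preprocessing has given us its marginals of order $\ell$. We would like each new sample to involve only a small domain of items. For volume sampling, a rescaled i.i.d. sample of size $O(k^2)$ is enough. For the much larger class of $\alpha$-fractionally log-concave distributions, which includes nonsymmetric and fairness-constrained determinantal point processes, the best known domain size is $n^{1-\alpha}\mathrm{poly}(k)$. Anari, Dereziński, Vuong and Yang asked how the cost of sampling trades off against the marginals available.

We determine this trade-off. Let $r=\lfloor1/\alpha\rfloor$ and $1\le\ell<r$. Up to factors polynomial in $k$, $\log n$ and the inverse accuracy, the optimal domain size is $n^{\theta}$, where
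$$\theta=\Big(1+\frac1{r-1}+\frac1{r-2}+\dots+\frac1{r-\ell}\Big)^{-1},$$
and the optimal number of probability evaluations is $n^{r-\ell}$. The lower bounds hold for adaptive algorithms that know the marginals exactly. The upper bounds need only rough estimates and one stored sample. Our sampler rests on the observation that the normalization formula of rescaled volume sampling stays valid when the proposals depend on earlier draws.

## 1 Introduction

Consider a probabilistic model that selects $k$ items out of $n$, such as a summary of a corpus, a basket of recommendations or an experimental design. Inference in such a model requires many samples, and $n$ is usually much larger than $k$. It therefore pays to preprocess the model once, so that each later sample looks at only a few items.

Dereziński, Warmuth and Hsu [1] showed how to do this for volume sampling. They draw $O(k^2)$ items i.i.d. from the marginals, rescale each by its inverse probability, correct the distribution of this intermediate sample, and then sample inside it. The method is now called *intermediate sampling* or *domain sparsification*. It extends to determinantal point processes (DPPs) [2, 3] and to all distributions with a log-concave generating polynomial [4, 5].

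Many models also let items attract each other. Examples are nonsymmetric DPPs [6] and DPPs with quotas on a constant number of groups [7]. Both are *$\alpha$-fractionally log-concave* for a constant $\alpha$ [8]. For this class, Anari, Dereziński, Vuong and Yang [9] obtained domains of size $n^{1-\alpha}\mathrm{poly}(k)$ from the marginals of single items. They closed by asking for the trade-off between the cost of sampling and the information supplied in the form of marginals.

We answer this question. Let $r=\lfloor1/\alpha\rfloor$. With marginals of order $\ell$, the right number of probability evaluations turns out to be $n^{r-\ell}$. A domain of $m$ items contains about $m^r$ sets of size $r$, so one expects the right domain size to be $n^{1-\ell/r}$. This is false for every $1<\ell<r$. The true exponent is
$$\theta=\theta(\ell,r)=\Big(1+\sum_{j=1}^{\ell}\frac1{r-j}\Big)^{-1}\quad(\ell<r),\qquad \theta(r,r)=0.\tag{1}$$
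For $\ell=r-1$ it is about $1/\log r$, whereas the guess gives $1/r$.

| | $\ell=1$ | $\ell=2$ | $\ell=3$ | $\ell=4$ |
|---|---|---|---|---|
| $r=2$ | 1/2 | 0 | | |
| $r=3$ | 2/3 | 2/5 | 0 | |
| $r=4$ | 3/4 | 6/11 | 6/17 | 0 |
| $r=5$ | 4/5 | 12/19 | 12/25 | 12/37 |

*Table 1: The optimal exponent $\theta(\ell,r)$.*

The exponent is attained by a method we call *seeded sampling*. It draws a few seed items, draws many more items from the marginals conditioned on the seeds, and rescales everything as in [1]. Even for $\ell=1$, this lowers the exponent of [9] from $1-\alpha$ to $1-1/\lfloor1/\alpha\rfloor$ whenever $1/\alpha$ is not an integer.

Our bounds are tight in $n$, but we have not optimized the other factors. The sampler is a Markov chain started from one sample stored during preprocessing, and its number of steps is polynomial in the inverse accuracy. The chain of [9], on its larger domain, works from any start and depends only logarithmically on the accuracy.

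**Related work.** Fractional log-concavity was introduced in [8], and tight mixing times for local walks were proved in [10]. For integer $1/\alpha$, combining these with [9] gives about $n^{1/\alpha-1}$ evaluations per sample. Anari [11] recently improved the value of $\alpha$ that follows from sector stability, but the domain exponent as a function of $\alpha$ remained $1-\alpha$. Conjecture 5 of [9] concerns the endpoint of our curve: it predicts domains of size $\mathrm{poly}(k)$ when $\ell\approx1/\alpha$. At $\ell=r$, each of our steps indeed uses $O(k^2)$ items. Sublinear samplers for nonsymmetric DPPs of low rank [12] rely on the structure of the kernel.

Several of our tools have precedents. Placing the current state in a random slot of an adaptive proposal is familiar from particle Gibbs sampling [13]. Conditioning on a few variables to weaken dependence is the idea of correlation rounding [14]. The clusters in Appendix D are an approximate version of the principal partition of a submodular function [15], also used in info-clustering [16]. The lower bound uses the moment method of [17], the entropy count of [18], and the union bound over advice that is standard for algorithms with preprocessing.

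**Outline and contributions.** Section 2 fixes the model and proves the lower bounds. Section 3 extends rescaled sampling to adaptive proposals. Section 4 defines seeded sampling and derives the matching upper bounds from two properties of a set of local swaps. Section 5 lists open problems.

## 2 Sampling with stored marginals

We describe the model, recall standard intermediate sampling, and show what no sampler can achieve.

### 2.1 Setting

Let $\mu$ be a probability distribution on the $k$-subsets of $[n]$, where $n\ge2$. For a vector $x$, write $x^T=\prod_{i\in T}x_i$ and $x(T)=\sum_{i\in T}x_i$. Define
$$g(z)=\sum_S\mu(S)z^S,\qquad \rho(T)=\Pr_{S\sim\mu}(T\subseteq S).$$
A *field* is a vector $\lambda\ge0$. If $g(\lambda)>0$, the rescaled distribution is $(\lambda\star\mu)(S)=\mu(S)\lambda^S/g(\lambda)$.

For $\alpha\in(0,1]$, we say that $\mu$ is *$\alpha$-fractionally log-concave* ($\alpha$-FLC) if $\log g(z_1^\alpha,\dots,z_n^\alpha)$ is concave on the positive orthant. If $k\alpha\le1$, every $\mu$ is $\alpha$-FLC, because each monomial is concave. We may thus assume
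$$1\le\ell\le r=\lfloor1/\alpha\rfloor\le k.$$

A *sampler of order $\ell$* receives the marginals $\rho(B)$ for $|B|\le\ell$ and a start $S_0$ in the support of $\mu$. It may query $\mu(S)$ at sets of its choice, and its output counts as a query. Its *domain* is the union of all queried sets.

Our algorithms need less. They use $\mu$ only up to normalization. In place of the marginals, they use any distribution $q$ on $\ell$-sets such that
$$\rho(B)\le M\,q(B)\qquad\text{for all }|B|=\ell.$$
Exact marginals give $M=\binom k\ell$. For $|A|\le\ell$, put $q(A)=\sum_{B\supseteq A,\,|B|=\ell}q(B)$. Then $\rho(A)\le Mq(A)$ and $\sum_{|A|\le \ell}q(A)=2^\ell$.

Fix $\epsilon\in(0,1)$. A Markov kernel *mixes in time $\tau$* if the state $S$ reached from $S_0\sim\mu$ after a Poisson$(\tau)$ number of steps satisfies
$$\mathbb E_{S_0}\big\|\mathrm{Law}(S\mid S_0)-\mu\big\|_{\rm TV}\le\epsilon.$$
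With probability at least $1-\sqrt\epsilon$ over one stored $S_0$, restarting from it then gives any number of independent samples, each with error at most $\sqrt\epsilon$.

Throughout, constants depend only on $\alpha$, and "poly" denotes a quantity bounded by $(2kM\log(2n)/\epsilon)^{O(1)}$.

### 2.2 Standard intermediate sampling

Draw $\pi_1,\dots,\pi_s$ i.i.d. from a positive distribution $p$ on $[n]$, and let $\lambda_i=|\{t:\pi_t=i\}|/(s\,p_i)$. The extended Cauchy–Binet formula of [1] says, in our notation, that
$$\mathbb E\,g(\lambda)=s(s-1)\cdots(s-k+1)/s^k.\tag{2}$$
In fact every monomial $\lambda^S$ has this same expectation. So if the law of $\pi$ is tilted by $g(\lambda)$, a sample from $\lambda\star\mu$ has law exactly $\mu$. The tilt is realized by rejection in [1] and by a Markov chain in [4, 9].

To sample from $\lambda\star\mu$, one can use the *down-up walk* $D_\lambda$. It discards $r$ uniformly random elements and redraws them from $\lambda\star\mu$ conditioned on the rest. The following bound comes from the standard local-to-global argument [19, 8]. We need it for $r=\lfloor1/\alpha\rfloor$, so we include a proof in Appendix B.1.

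**Lemma 1.** *If $\mu$ is $\alpha$-FLC and $g(\lambda)>0$, then $D_\lambda$ has spectral gap at least $1/G$, where $G=\prod_{j=r+1}^k(1-\frac1{\alpha j})^{-1}=O(k^{r+1})$.*

### 2.3 Lower bound for all samplers

**Theorem 2.** *Let $1\le\ell<r$. There is a $c>0$ such that the following holds for all large $n$. Suppose that a sampler of order $\ell$*

*(a) always makes at most $c\,n^{r-\ell}$ queries, or*

*(b) always has a domain of at most $c\,n^\theta/\log n$ items.*

*Then there is a distribution $\mu$ on $r$-subsets of $[n]$ such that, from every start, the output is at total variation distance more than $1/2$ from $\mu$.*

This $\mu$ is $\alpha$-FLC, since $r\alpha\le1$. Adding $k-r$ fixed items to every set gives the same bounds for larger $k$. Truncating long runs extends them to expected cost, with error $1/4$.

The proof hides the support of $\mu$ inside a larger family of decoys. The next lemma is proved in Appendix A.

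**Lemma 3.** *There is a $c_1>0$ such that the following holds for large $n$. Let $\mathcal C$ be a family of $r$-sets whose members have at most $t$ distinct $\ell$-subsets in total, where $t\ge\log n$ is an integer. Suppose that a sampler always queries at most $X$ members of $\mathcal C$, where $1\le X\le c_1|\mathcal C|/t$. Then the conclusion of Theorem 2 holds for it.*

The exponent comes from the weights
$$b_j=\frac{r}{j(j-1)\binom rj}=\int_0^1u^{j-2}(1-u)^{r-j}\,du,\qquad 2\le j\le r.$$

**Lemma 4.** *For every $x\in[0,1]^r$,*
$$x([r])+\sum_{F\subseteq[r]:\ |F|\ge2,\ x(F)\le1}b_{|F|}\ \le\ r.\tag{3}$$
*Moreover, for $\ell<r$,*
$$\sum_{j=2}^\ell\binom\ell jb_j=\sum_{i=1}^\ell\frac{\ell-i}{r-i}=r-\frac{r-\ell}\theta.\tag{4}$$

**Proof.** We use the martingale from the classical ballot theorem. Remove uniformly random elements one at a time, obtaining $[r]=F_r\supset\dots\supset F_1$. The averages $x(F_j)/j$ form a martingale along this process. Stop at the first size $J$ with $x(F_J)\le1$. Optional stopping gives $x([r])/r\le\mathbb E[1/J]$. The sum over $F$ in (3) equals
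$$\sum_{j\ge2}\frac r{j(j-1)}\Pr(J\ge j)=r\,\mathbb E[1-1/J],$$
which proves (3).

By the binomial theorem, $\sum_j\binom{i-1}{j-2}b_j=\int_0^1(1-u)^{r-i-1}du=\frac1{r-i}$ for $1\le i<r$. Multiply by $\ell-i$, sum over $i\le\ell$, and use $\sum_{i=1}^\ell(\ell-i)\binom{i-1}{j-2}=\binom\ell j$. This gives the first equality in (4). The second follows from $\frac{\ell-i}{r-i}=1-\frac{r-\ell}{r-i}$. ∎

**Proof of Theorem 2.** For (a), apply Lemma 3 to the family of all $r$-sets, with $t=\binom n\ell$.

For (b), let $N=\lfloor c_2n^\theta\rfloor$ with $c_2$ small. For each $2\le j\le\ell$, mark every $j$-subset of $[n]$ independently with probability $N^{-b_j}$. Call a set a *clique* if all its subsets of sizes $2,\dots,\ell$ are marked. Let $\beta_i$ be the probability that a given $i$-set is a clique. Let $\mathcal C$ and $\mathcal D$ be the families of cliques of sizes $r$ and $\ell$. Lemma 4 gives
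$$N^r\beta_r\ge1,\qquad \beta_\ell\ge N^{1-\ell},\qquad N^r\beta_\ell=N^{(r-\ell)/\theta}.$$

We first show that no small set contains many cliques. Fix $U$ with $|U|\le N$, and let $X_U$ count the members of $\mathcal C$ inside $U$. Condition on fewer than $N$ given $r$-sets being cliques. This marks a family $\mathcal M$ of at most $N'=2^rN$ sets and leaves the other marks independent. For an $r$-set $\{Y_1<\dots<Y_r\}\subseteq U$, define its *pattern*
$$\mathcal H=\{F\subseteq[r]:\{Y_i:i\in F\}\in\mathcal M\}.$$
The set is a clique with conditional probability $\beta_r\prod_{F\in\mathcal H}N^{b_{|F|}}$.

Choose $Y$ uniformly among the sets with a given pattern $\mathcal H$, and put $x_i=H(Y_i\mid Y_1,\dots,Y_{i-1})/\log N'$, where $H$ is entropy. Then $x\in[0,1]^r$, and $x(F)\le H(Y_F)/\log N'\le1$ for every $F\in\mathcal H$. The number of sets with this pattern is $(N')^{x([r])}$. By (3), they contribute at most $2^{r^2}N^r\beta_r$ to the conditional expectation of $X_U$.

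There are constantly many patterns, so this conditional expectation is at most $CN^r\beta_r$ for a constant $C\geq1$. Expanding $X_U^N$ one factor at a time gives
$$\mathbb E X_U^N\le(CN^r\beta_r)^N.$$
Let $X=e^2CN^r\beta_r$ and $m=\lfloor N/\log n\rfloor$. Let $\mathcal G$ be the event that $X_U\le X$ for all $|U|=m$. By Markov's inequality, $\mathcal G$ fails with probability at most $n^me^{-2N}\le e^{-N}$.

Put $t=|\mathcal D|+\lceil\log n\rceil$. For large $n$ we have $\mathbb E[|\mathcal C|\mathbf 1_{\mathcal G}]\ge\frac12\binom nr\beta_r$ and $\mathbb Et\le2\binom n\ell\beta_\ell$. Hence some outcome in $\mathcal G$ has $|\mathcal C|/t=\Omega(n^{r-\ell}\beta_r/\beta_\ell)$. For this outcome,
$$\frac{Xt}{|\mathcal C|}=O\Big(\frac{N^r\beta_\ell}{n^{r-\ell}}\Big)=O\big(c_2^{(r-\ell)/\theta}\big)\le c_1 .$$
A sampler whose domain has at most $m$ items queries at most $X$ members of $\mathcal C$, so Lemma 3 applies. ∎

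## 3 Adaptively rescaled sampling

To exploit marginals of higher order, we let each draw depend on the earlier ones. Fix a finite sequence of *slots* $t$, with masses $c_t>0$ that sum to one. Slot $t$ receives an item $\pi_t\sim p_t$, where $p_t$ is a positive distribution on $[n]$ that may depend on $\pi_1,\dots,\pi_{t-1}$. Define
$$\lambda_i=\sum_t c_t\,\frac{\mathbf 1[\pi_t=i]}{p_t(i)}.\tag{5}$$
For an injective map $\phi$ from a set $T\subseteq[n]$ to the slots, let $\Pr_\phi$ denote the same process with slot $\phi(i)$ forced to hold $i$. Put $c^\phi=\prod_{i\in T}c_{\phi(i)}$. Formula (2) generalizes as follows.

**Proposition 5.** *For every $T$ and every function $\Psi$,*
$$\mathbb E[\lambda^T\Psi(\pi)]=\sum_{\phi\text{ injective}}c^\phi\,\mathbb E_\phi\Psi(\pi).$$
*In particular, for every $k$-set $S$, $\mathbb E\lambda^S$ equals the probability $\zeta$ that $k$ slots drawn i.i.d. from $c$ are distinct.*

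**Proof.** Expand $\lambda^T$ over all maps $\phi$ from $T$ to the slots. A slot holds one item, so only injective maps contribute. We have $\Pr(\pi)=\prod_tp_t(\pi_t)$. Multiplying by $\mathbf 1[\pi_{\phi(i)}=i]/p_{\phi(i)}(i)$ replaces the factor of slot $\phi(i)$ by an indicator. Doing this for all $i\in T$ yields $\Pr_\phi(\pi)$. ∎

Assume $\zeta>0$, and define a Markov kernel $Q$ as follows. From $S$, draw an injective $\phi$ on $S$ with probability $c^\phi/\zeta$, draw $\pi\sim\Pr_\phi$, and move to $S'\sim\lambda\star\mu$. For nonnegative weights $v$ on pairs of sets, write
$$\mathcal E_v(f)=\sum_{S,S'}v(S,S')\,(f(S)-f(S'))^2,\qquad \|v\|=\sum_{S,S'}v(S,S').$$
We write $\mu Q$ for the weights $\mu(S)Q(S,S')$, and $\mu\otimes\mu$ for $\mu(S)\mu(S')$.

**Proposition 6.** *The kernel $Q$ is reversible with respect to $\mu$. If $\bar f_\lambda$ is the mean of $f$ under $\lambda\star\mu$, then*
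$$\mathcal E_{\mu Q}(f)=\frac2\zeta\,\mathbb E\sum_S\mu(S)\lambda^S\,(f(S)-\bar f_\lambda)^2.$$

**Proof.** Proposition 5 gives
$$\mu(S)Q(S,S')=\zeta^{-1}\,\mathbb E\big[\mu(S)\lambda^S\mu(S')\lambda^{S'}/g(\lambda)\big].$$
Here and below, outcomes with $g(\lambda)=0$ contribute zero. The right side is symmetric in $S,S'$. The formula follows because the mean squared difference of two independent copies is twice the variance. ∎

## 4 Seeded sampling: an optimal choice of proposals

For $|A|<\ell$, define the smoothed conditional marginal
$$p(i\mid A)=\frac1{2n}+\mathbf 1[i\notin A]\,\frac{q(A\cup\{i\})}{2(\ell-|A|)\,q(A)},$$
and let $p(\cdot\mid A)$ be uniform if $q(A)=0$. Tables for sampling from all these distributions take $O(n^\ell)$ space.

Let $N=\lceil n^\theta\rceil+r$. A *comb* consists of rounds $j=0,\dots,\ell-1$. Each round has one *seed* slot and $N$ *leaf* slots. These are filled independently from $p(\cdot\mid A_j)$, where $A_j$ is the set of seeds from the earlier rounds of that comb. We use $4k^2$ independent combs. A seed slot has mass $c_0=1/(8\ell k^2)$, and a leaf slot has mass $c_0/N$.

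> **Seeded sampling (one step from $S$)**
> 1. Assign each $i\in S$ an independent slot $\phi(i)\sim c$. Repeat until these slots are distinct.
> 2. Fill the combs round by round, forcing slot $\phi(i)$ to hold $i$.
> 3. Compute $\lambda$ by (5).
> 4. Return $S'\sim\lambda\star\mu$.

Each attempt in line 1 succeeds with probability $\zeta\ge1-\binom k2c_0\ge15/16$.

**Theorem 7.** *Let $\mu$ be $\alpha$-FLC. Each step of seeded sampling uses a field with $O(k^2n^\theta)$ nonzero entries, and the chain mixes in time* poly*. The same holds if line 4 is replaced by* poly *steps of $D_\lambda$ from $S$. In particular, the expected domain size of a whole run is $n^\theta\cdot$*poly*.*

A simpler chain, given in Appendix E, matches the other lower bound.

**Theorem 8.** *Let $\mu$ be $\alpha$-FLC. There is a Markov chain that uses $q$, makes $O(1)$ queries per step, and mixes in time $n^{r-\ell}\cdot$*poly*.*

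### 4.1 Mixing bounds for seeded sampling

The analysis uses the true marginals up to order $2r$, which the algorithm never sees. Let $\kappa=(k+1)^{2r}$. This number bounds the number of subsets of size at most $2r$ of a $k$-set, the number of subsets of size at most $r$ of a $2k$-set, and the number of partitions of an $r$-set. In particular,
$$\sum_{B\supseteq P,\ |B|\le2r}\rho(B)\le\kappa\,\rho(P).\tag{6}$$

Let $0<\eta\le\eta_0$, where $\eta_0\le1/4$ is the constant of Lemma 13, and set $K=2\kappa^3/\eta$. Write
$$h(T)=-\log\rho(T),\qquad h(T\mid A)=h(T\cup A)-h(A).$$
The function $h$ is increasing, and on typical sets it behaves like an entropy. Call a set $V$ *regular* if $\rho(V)>0$ and:

- **(R1)** $h(A\cup B)+h(A\cap B)\le h(A)+h(B)+\log K$ for all $A,B\subseteq V$ with $|A\cup B|\le2r$;
- **(R2)** $q(A)\le K\rho(A)$ for all $A\subseteq V$ with $|A|\le\ell$;
- **(R3)** $h(i)\le\log(Kn)$ for all $i\in V$.

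Subsets of regular sets are regular. The next lemma is proved in Appendix B.3.

**Lemma 9.** *A sample from $\mu$ is regular with probability at least $1-\eta$.*

For regular $k$-sets with $1\le|S\setminus S'|\le r$, define the *swap weights*
$$w(S,S')=\min\{\mu(S)\rho(S'\setminus S),\ \mu(S')\rho(S\setminus S')\},$$
and put $w=0$ on all other pairs. Up to scaling, these are the flows of an ideal Metropolis chain that has marginals of order $r$. We need two properties:

1. *Simulation:* seeded sampling is nearly as fast as the swaps.
2. *Expansion:* the swaps satisfy a Poincaré inequality, apart from a defect of small mass.

**Theorem 10.** *For every $f$, $\ \mathcal E_w(f)\le(MK)^{O(1)}\,\mathcal E_{\mu Q}(f)$.*

**Theorem 11.** *If $\mu$ is $\alpha$-FLC, there are symmetric weights $e\ge0$ on pairs from its support, with $\|e\|\le150\,G\eta$, such that for every $f$,*
$$\mathcal E_{\mu\otimes\mu}(f)\le K^{O(1)}\,\mathcal E_w(f)+\mathcal E_e(f).$$

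They are proved in Appendices C and D.

**Proof of Theorem 7.** Let $\Lambda=k\log n+\log(1/\epsilon)$ and $\eta=\min\{\eta_0,\epsilon/(300G\Lambda)\}$. The two theorems give
$$\mathcal E_{\mu\otimes\mu}\le C_1\mathcal E_{\mu Q}+\mathcal E_e,\qquad C_1=\text{poly}.$$
Consider the continuous-time chain with jump rates $Q(S,S')+e(S,S')/(C_1\mu(S))$. It is reversible with respect to $\mu$ and has spectral gap at least $1/C_1$. Started from $S_0$, its distance from $\mu$ at time $\tau=C_1\Lambda$ is therefore at most $\frac12e^{-\Lambda}\mu(S_0)^{-1/2}$. The average of this over $S_0\sim\mu$ is at most $\frac12e^{-\Lambda}n^{k/2}\le\epsilon/2$.

In stationarity, the expected number of jumps due to $e$ is at most $\tau\|e\|/C_1\le\epsilon/2$. Until the first such jump, this chain can be coupled exactly with $Q$ run at rate one. So $Q$ mixes in time $\tau$.

For the second claim, Proposition 5 shows that in a stationary step, the law of $S$ given $\pi$ is $\lambda\star\mu$. The walk $D_\lambda$ has nonnegative spectrum. By Lemma 1, running it for $u$ steps from $S$ reproduces line 4 with average error at most $n^{k/2}e^{-u/G}$. Taking $u=\text{poly}$ makes this at most $\epsilon/\tau$. Coupling the two versions step by step gives total error at most $2\epsilon$, and we replace $\epsilon$ by $\epsilon/2$. All queries lie in the supports of the fields. ∎

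### 4.2 Choosing the seeds

The exponent enters Theorem 10 through the following lemma. It places any small regular set in a comb so that no subset receives much more weight than the inverse of its marginal.

**Lemma 12.** *Let $V$ be regular with $|V|\le r$, and let $\gamma=\theta\log(Kn)$. For some $J\le\ell-1$, $V$ can be split into seeds $a_1,\dots,a_J$ and possibly empty sets $L_0,\dots,L_J$ with the following property. Put $A_j=\{a_1,\dots,a_j\}$ and*
$$y_{a_{j+1}}=h(a_{j+1}\mid A_j),\qquad y_i=h(i\mid A_j)-\gamma\quad(i\in L_j).$$
*Then $y(P)\le h(P)+r\log K$ for all $P\subseteq V$.*

**Proof.** Start with $V_0=V$. At stage $j$, let $T_j$ be a smallest maximizer over $T\subseteq V_j$ of
$$f_j(T)=\sum_{i\in T}\big(h(i\mid A_j)-\gamma\big)-h(T\mid A_j),$$
and put $L_j=V_j\setminus T_j$. If $T_j$ is empty, stop with $J=j$. Otherwise $f_j(T_j)>0$. In that case let $a_{j+1}$ maximize $h(i\mid A_j)$ over $T_j$, call the maximum $d_{j+1}$, and put $V_{j+1}=T_j\setminus\{a_{j+1}\}$.

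*The process stops by stage $\ell-1$.* If $\ell=r$, this holds because $|V_{r-1}|\le1$ and $f_j$ vanishes on singletons. So let $\ell<r$, and suppose that $T_0,\dots,T_{\ell-1}$ are all nonempty. Define
$$u_j=\frac{d_{j+1}+\dots+d_\ell}{r-j},\qquad u_\ell=0.$$
The set $T_j$ contains $a_{j+1},\dots,a_\ell$, so $h(T_j\mid A_j)\ge(r-j)u_j\ge0$. Since $|T_j|\le r-j$ and $f_j(T_j)>0$, it follows that
$$d_{j+1}>\gamma+u_j.$$
Substituting $d_{j+1}=(r-j)u_j-(r-j-1)u_{j+1}$ gives $u_j-u_{j+1}>\gamma/(r-j-1)$. Summing over $j=0,\dots,\ell-1$,
$$d_1>\gamma+u_0>\gamma\Big(1+\sum_{j=1}^\ell\frac1{r-j}\Big)=\log(Kn).$$
This contradicts (R3).

*The bound on $y$.* Order the parts of $V$ as $\{a_1\},\dots,\{a_J\},L_J,\dots,L_0$. For a part $C$, let $W$ be the union of the earlier parts. We claim that
$$y(P\cap C)\le h(P\cap C\mid W).$$
For a seed, this holds by definition. For $C=L_j$ we have $W=A_j\cup T_j$, and the claim is the inequality $f_j(T_j\cup(P\cap L_j))\le f_j(T_j)$.

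By (R1), $h(P\cap C\mid W)\le h(P\cap C\mid P\cap W)+\log K$. Summing over the at most $r$ nonempty parts, the conditional terms telescope to $h(P)$. ∎

## 5 Conclusion

For fractionally log-concave distributions, the cost of sampling from stored marginals depends on $\alpha$, as a power of $n$, only through $r=\lfloor1/\alpha\rfloor$. Marginals of order $\ell$ reduce the domain to $n^{\theta(\ell,r)}$ items and the number of queries to $n^{r-\ell}$, and neither exponent can be improved. The optimal domain is reached by rescaled sampling with adaptive proposals.

Two questions remain. We do not know whether the same exponents can be reached from every start with logarithmic dependence on $1/\epsilon$. We also do not know whether one sampler can be optimal for both costs when $1<\ell<r$.

## A Proof of Lemma 3

Form $\mathcal F$ by keeping each member of $\mathcal C$ independently with probability $t/|\mathcal C|$, and let $\mu$ be uniform on $\mathcal F$. With probability tending to one, $t/2\le|\mathcal F|\le2t$.

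The sampler's input is determined by $S_0$ and by the number of members of $\mathcal F$ containing each $\ell$-set. These counts also determine $|\mathcal F|$. When $|\mathcal F|\le2t$, they form a vector of at most $t$ nonnegative integers with sum at most $2^{r+1}t$. There are at most $n^r\le e^{rt}$ starts. So there are at most $C^t$ possible descriptions of the input, for a constant $C$.

Fix one description, whether or not it agrees with $\mathcal F$, and run the sampler on it $t$ times with independent coins. Answer queries according to membership in $\mathcal F$, using the normalization given by the description. Abort a run if it tries to query more than $X$ members of $\mathcal C$.

Each newly queried member of $\mathcal C$ lies in $\mathcal F$ with probability $t/|\mathcal C|$, independently of the past. The number of distinct members of $\mathcal F$ found is thus dominated by a binomial variable of mean at most $c_1t$. It reaches $t/100$ with probability at most
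$$(100ec_1)^{t/100}\le(2C)^{-t},$$
provided that $c_1$ is small. Take a union bound over all descriptions. For large $n$, some $\mathcal F$ with $t/2\le|\mathcal F|\le2t$ then has the following property: with probability at least $0.99$ over the coins, no description finds $t/100$ members. On the true input, with any start, the expected number found is at most $0.03\,t$.

Suppose that the output law $p$ were within distance $1/2$ of $\mu$. Then $\sum_{B\in\mathcal F}\min\{p(B),1/|\mathcal F|\}\ge1/2$. The expected number of distinct members output in $t$ runs would be
$$\sum_{B\in\mathcal F}\big(1-(1-p(B))^t\big)\ge\frac12\sum_{B\in\mathcal F}\min\{tp(B),1\}\ge\frac t4\sum_{B\in\mathcal F}\min\Big\{p(B),\frac1{|\mathcal F|}\Big\}\ge\frac t8.$$
Outputs count as queries, so this is a contradiction. ∎

## B Properties of the marginals

### B.1 Proof of Lemma 1

The Hessian of $\log g(z^\alpha)$ is negative semidefinite. Written out, this says that every positive rescaling of $\mu$ satisfies
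$$\mathrm{Cov}(\mathbf 1_S)\preceq\alpha^{-1}\mathrm{diag}(m),\qquad m=\mathbb E\mathbf 1_S.$$
Taking limits, the inequality also holds for fields with zero entries and after conditioning on $T\subseteq S$.

Reveal the elements of $S\sim\lambda\star\mu$ in random order. Condition on a stage at which $j$ elements remain hidden. For each unrevealed item $i$ with $m_i>0$, put $v_i=\mathrm{Cov}(f,\mathbf 1_{i\in S})/m_i$. Then
$$\sum_im_iv_i^2=\mathrm{Cov}\Big(f,\sum_iv_i\mathbf 1_{i\in S}\Big)\le\Big(\alpha^{-1}\mathrm{Var}(f)\sum_im_iv_i^2\Big)^{1/2}.$$
Revealing one more element lowers the expected variance by $\frac1j\sum_im_iv_i^2\le\mathrm{Var}(f)/(\alpha j)$. When $r$ elements remain hidden, the expected variance is therefore at least $1/G$ times the initial one. This expected variance is the Dirichlet form of $D_\lambda$, which proves the gap.

Finally, $1/\alpha<r+1$ and $\prod_{j=r+2}^k\frac j{j-r-1}=\binom k{r+1}$ for $k>r$. Hence $G=O(k^{r+1})$. ∎

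### B.2 Small fields

**Lemma 13.** *There is a constant $\eta_0\in(0,1/4]$ such that for every $\alpha$-FLC $\mu$ and every field $x$,*
$$a:=\sum_{1\le|T|\le r}\rho(T)x^T\le\eta_0\quad\Longrightarrow\quad\sum_{|T|\ge1}\rho(T)x^T\le2a.$$

**Proof.** Write
$$\psi(u)=g(\mathbf 1+ux)=\sum_T\rho(T)x^Tu^{|T|}=1+\psi_{\rm lo}(u)+\psi_{\rm hi}(u),$$
where $\psi_{\rm lo}$ collects the degrees $1,\dots,r$. Each map $t\mapsto(1+t^\alpha x_i)^{1/\alpha}$ is concave, and $\log g(z^\alpha)$ is concave and nondecreasing. So $\log\psi(t^\alpha)$ is concave in $t$, and it vanishes at zero. Hence $\psi(bu)\le\psi(u)^{b^{1/\alpha}}$ for $b\ge1$.

Choose $b$ with $b^{r+1-1/\alpha}=4$. If $\delta=\psi(u)-1\le b^{-1/\alpha}$, then
$$b^{r+1}\psi_{\rm hi}(u)\le\psi(bu)-1\le\exp(\delta b^{1/\alpha})-1\le2\delta b^{1/\alpha}.$$
Thus $\psi_{\rm hi}(u)\le\delta/2$, and so $\delta\le2\psi_{\rm lo}(u)$. Take $\eta_0=b^{-1/\alpha}/4$. Since $\psi_{\rm lo}\le a\le\eta_0$ on $[0,1]$, the continuous function $\psi-1$ cannot reach $b^{-1/\alpha}$ there. The bound therefore applies at $u=1$. ∎

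### B.3 Proof of Lemma 9

A pair $A,B$ that violates (R1) has $\rho(A\cup B)<\rho(A)\rho(B)/(K\rho(I))$, where $I=A\cap B$. By (6), the probability that $S$ contains such a pair is at most
$$\frac1K\sum_{|I|\le2r,\ \rho(I)>0}\frac{(\kappa\rho(I))^2}{\rho(I)}\le\frac{\kappa^3}K.$$
Similarly, (R2) fails with probability at most $\sum_Aq(A)/K=2^\ell/K$, and (R3) fails with probability at most $1/K$. The total is at most $2\kappa^3/K=\eta$. ∎

## C Proof of Theorem 10

Split the field into independent parts, $\lambda=\lambda_0+\lambda_1+\lambda_2$, where $\lambda_1$ and $\lambda_2$ come from the first two combs. For $a=1,2$, put
$$Y_a=\sum_{|B|\le r}\rho(B)\lambda_a^B,\qquad U_a(V)=\lambda_a^V\,\mathbf 1[Y_a\le Y_*],\qquad Y_*=2\kappa^2(MK^3)^r.$$
By definition,
$$\sum_{|B|\le r}\rho(B)U_a(B)\le Y_*.\tag{7}$$

**Step 1: truncation keeps enough weight.** We show that every regular $V$ with $|V|\le r$ satisfies
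$$\mathbb EU_a(V)\ge c_*:=\tfrac12(c_0/r)^r.\tag{8}$$
Take the splitting from Lemma 12. Consider the injective maps $\phi$ into comb $a$ that send $a_{j+1}$ to the seed of round $j$, and $L_j$ to leaves of round $j$. Since $N\ge r$, their total mass $\sum c^\phi$ is at least $(c_0/r)^r$.

Under $\Pr_\phi$, every seed on which a forced slot depends is itself forced. So slot $\phi(i)$ contributes a deterministic amount $x_i$ to coordinate $i$ of the field. If this slot is in round $j$, then (R2) gives
$$p(i\mid A_j)\ge\frac{e^{-h(i\mid A_j)}}{2\ell MK}.$$
Using $c_0\le1/(2\ell)$ and $e^\gamma\le KN$, we get $x_i\le MK^2e^{y_i}$. Lemma 12 now yields
$$\rho(P)x^P\le(MK^3)^r\qquad\text{for all }P\subseteq V.$$

Expand $\lambda_a^B$ according to the set $P\subseteq B\cap V$ of items supplied by forced slots. As in Proposition 5, every other slot used contributes its mass in expectation, and the masses sum to at most one. Hence $\mathbb E_\phi\lambda_a^B\le\sum_{P\subseteq B\cap V}x^P$. By (6),
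$$\mathbb E_\phi Y_a\le\kappa\sum_{P\subseteq V}\rho(P)x^P\le Y_*/2.$$
Thus $\Pr_\phi(Y_a\le Y_*)\ge1/2$. The expansion in Proposition 5, restricted to comb $a$, gives (8).

**Step 2: comparison.** Define random weights
$$w_\pi(S,S')=w(S,S')\,\lambda_0^{S\cap S'}\,U_1(S\setminus S')\,U_2(S'\setminus S).$$
From $w(S,S')\le\mu(S)\rho(S'\setminus S)$ and (7),
$$\sum_{S'}w_\pi(S,S')\le Y_*\,\mu(S)\sum_{A\subseteq S}\lambda_0^{S\setminus A}\lambda_1^A\le Y_*\,\mu(S)\lambda^S.$$
The column sums obey the same bound, by the other term in the definition of $w$. Since $(f(S)-f(S'))^2\le2(f(S)-\bar f_\lambda)^2+2(f(S')-\bar f_\lambda)^2$,
$$\mathcal E_{w_\pi}(f)\le4Y_*\sum_S\mu(S)\lambda^S(f(S)-\bar f_\lambda)^2.$$
By Proposition 6, the right side has expectation at most $2Y_*\mathcal E_{\mu Q}(f)$.

For $|T|\le k$, $\mathbb E\lambda_0^T$ is the probability that $|T|$ slots drawn from $c$ are distinct and avoid the first two combs. This is at least $\frac{15}{16}-\frac1{2k}\ge\frac14$. By independence and (8), $\mathbb Ew_\pi\ge c_*^2w/4$. Therefore
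$$\mathcal E_w(f)\le8Y_*c_*^{-2}\,\mathcal E_{\mu Q}(f).\qquad∎$$

## D Proof of Theorem 11

We construct an auxiliary random field $\xi$ from small blocks of items. Two samples from $\xi\star\mu$ are comparable to two independent samples from $\mu$, and almost all the flow of $D_\xi$ is bounded by a multiple of the swap weights. Averaging Lemma 1 over $\xi$ then proves the theorem. Set
$$\sigma=K^{10r^2},\qquad\nu=\sigma^{r+1},\qquad R=\sigma\nu.$$

### D.1 Regular sets split into small clusters

Call a set $E$ *strong* if $1\le|E|\le r$, $\rho(E)>0$, and every partition $\mathcal P$ of $E$ satisfies
$$R\rho(E)\ge\prod_{P\in\mathcal P}\big(R\rho(P)\big).\tag{9}$$
The *clusters* of a set $V$ are the connected components of the hypergraph formed by its strong subsets. We call $V$ *connected* if it has exactly one cluster.

**Lemma 14.** *If $V$ is regular and connected, then $|V|\le r$, and there is a field $x_V$ supported on $V$ such that*
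$$\nu\rho(V)x_V^V=1,\qquad\nu\rho(P)x_V^P\le1/K\quad\text{for }\emptyset\ne P\subsetneq V.\tag{10}$$

**Proof.** Suppose first that $|V|\le2r$. For $y\in\mathbb R^V$ and nonempty $P\subseteq V$, define the slack
$$\delta(P)=h(P)-\log R-y(P).$$
Start from a very negative $y$. Raise each coordinate in turn as far as possible while all slacks stay nonnegative. At the end, $V$ is covered by at most $2r$ sets of slack zero. We merge these sets into one.

If two of the current sets overlap, (R1) and nonnegativity of the slack give
$$\delta(P\cup P')\le\delta(P)+\delta(P')+\log K.$$
If the current sets are disjoint and more than one remains, then some strong $E\subseteq V$ meets $j\ge2$ of them. Let these be $P_1,\dots,P_j$. Adding them to $E$ one at a time and using (R1),
$$h\Big(\bigcup_iP_i\Big)\le h(E)+\sum_i\big(h(P_i)-h(E\cap P_i)\big)+j\log K.$$
By (9), $h(E)-\log R\le\sum_i(h(E\cap P_i)-\log R)$. Together these give
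$$\delta\Big(\bigcup_iP_i\Big)\le\sum_i\delta(P_i)+j\log K.$$
In both cases, the total slack grows by at most $2\log K$ for each set eliminated. So $0\le\delta(V)\le4r\log K$.

Put $(x_V)_i=te^{y_i}$, where $t^{|V|}=\sigma e^{\delta(V)}$. The equality in (10) holds, and $t\ge\sigma^{1/(2r)}=K^{5r}$. For a nonempty proper subset $P$,
$$\nu\rho(P)x_V^P\le t^{|V|-1}/\sigma=e^{\delta(V)}/t\le1/K.$$

If $r<|V|\le2r$, then $\sum_{1\le|P|\le r}\rho(P)x_V^P\le\kappa/(\nu K)\le\eta_0$. Lemma 13 gives $1/\nu=\rho(V)x_V^V\le2\kappa/(\nu K)$, which is false. Finally, any connected set with more than $r$ elements contains a connected subset of size in $(r,2r]$, obtained by adding overlapping strong sets one at a time. So no regular connected set has more than $r$ elements. ∎

### D.2 The auxiliary field

Call the regular connected sets *blocks*. Let $\Pi$ contain an independent Poisson$(\nu\rho(B))$ number of copies of each block $B$. We use the Mecke formula [20, Theorem 4.4]. For $\Psi\ge0$, it states that
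$$\mathbb E\sum_{\substack{b_1,\dots,b_j\in\Pi\\ \text{distinct copies}}}\Psi(b_1,\dots,b_j;\Pi)=\sum_{B_1,\dots,B_j}\Big(\prod_i\nu\rho(B_i)\Big)\,\mathbb E\,\Psi(B_1,\dots,B_j;\Pi+B_1+\dots+B_j).$$
Together with (6), it shows that
$$\Pr(\text{distinct copies in }\Pi\text{ contain }P_1,\dots,P_j)\le\prod_i\kappa\nu\rho(P_i).\tag{11}$$

A *conflict* consists of a strong set, a partition of it into at least two parts, and distinct copies that contain the respective parts. A copy *survives* if it belongs to no conflict. Let $\xi=\xi(\Pi)$ be the sum of the fields $x_B$ over all surviving copies.

For a regular $k$-set $S$, let $x_S$ be the sum of the fields of its clusters. Let $\Pi+S$ be $\Pi$ with one extra copy of each of these clusters. Say that $S$ and $S'$ *clash* if some strong set is a disjoint union of a nonempty subset of $S$ and a nonempty subset of $S'$.

**Lemma 15.**

*(a) $\mathbb E\xi^W\le1+\eta$ whenever $|W|\le k$.*

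*(b) Two independent samples from $\mu$ clash with probability at most $\eta$.*

*(c) If $S$ is regular, then all added copies survive in $\Pi+S$ with probability at least $1-\eta$. The same holds in $\Pi+S+S'$ if $S,S'$ are regular and do not clash.*

*(d) If $S,S'$ are regular and do not clash, then $\mathbb E\,g(\xi+x_S+x_{S'})\le2$.*

**Proof.** (a) Expand $\xi^W$ over partitions of $W$ into pieces supplied by distinct surviving copies. No strong subset of $W$ meets two pieces, since that would be a conflict. So a piece that equals its whole block is a cluster of $W$. By (10) and (6), the blocks strictly containing a piece $P$ satisfy
$$\sum_{B\supsetneq P}\nu\rho(B)x_B^P\le\kappa/K.$$
The Mecke formula therefore gives
$$\mathbb E\xi^W\le\sum_{\mathcal P}\prod_{P\in\mathcal P}\big(\mathbf 1[P\text{ is a cluster of }W]+\kappa/K\big),$$
where $\mathcal P$ ranges over partitions into pieces of size at most $r$. After expanding the products, a nonzero term is determined by the pieces that take the factor $\kappa/K$. There are at most $\kappa$ possible pieces, so the sum is at most $(1+\kappa/K)^\kappa\le1+\eta$.

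(b) For a strong set $E=P\sqcup P'$, (9) gives $\rho(P)\rho(P')\le\rho(E)/R$. Summing over $E$ and $P$ bounds the probability by $\kappa^2/R\le\eta$.

(c) No conflict consists of added copies alone, by the definitions of clusters and clashes. Consider a conflict on a strong set $E$ that involves both kinds of copies. Let $P$ be the union of the parts held by added copies, and let $P_1,\dots,P_j$ be the other parts, with $j\ge1$. By (11) and (9), copies containing the latter exist with probability at most
$$(\kappa/\sigma)^j\prod_i\big(R\rho(P_i)\big)\le\frac\kappa\sigma\cdot\frac{\rho(E)}{\rho(P)}.$$
Summing over the partitions of $E\setminus P$, then over $E\supseteq P$, and then over $P\subseteq S\cup S'$ gives at most $\kappa^4/\sigma\le\eta$.

(d) Put $x=x_S+x_{S'}$. Expanding $g$ and applying (a),
$$\mathbb E\,g(\xi+x)\le(1+\eta)\sum_T\rho(T)x^T.$$
Fix $T$ with $1\le|T|\le r$ and $\rho(T)>0$. Then $x^T$ is a sum of at most $2^r$ terms $x_S^{T_1}x_{S'}^{T_2}$, where $T=T_1\sqcup T_2$, $T_1\subseteq S$ and $T_2\subseteq S'$.

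Choose a partition $\mathcal P$ of $T$ that maximizes $\prod_{P}(R\rho(P))$. By maximality, its parts are strong. As there is no clash, each part lies inside $T_1$ or inside $T_2$, and hence inside one cluster of $S$ or of $S'$. By (10), and by comparing $\mathcal P$ with the trivial partition,
$$\rho(T)\,x_S^{T_1}x_{S'}^{T_2}\le\frac{\rho(T)}{\prod_{P\in\mathcal P}\nu\rho(P)}\le\frac{R^{|\mathcal P|-1}}{\nu^{|\mathcal P|}}\le\frac1\sigma.$$
Thus $\sum_{1\le|T|\le r}\rho(T)x^T\le\kappa^2/\sigma\le\eta$. Lemma 13 gives $\mathbb E\,g(\xi+x)\le(1+\eta)(1+2\eta)\le2$. ∎

### D.3 Averaging the Poincaré inequality

Define the symmetric weights
$$J(S,S')=\mu(S)\mu(S')\,\mathbb E\frac{\xi^S\xi^{S'}}{g(\xi)},\qquad F(S,S')=\mu(S)\,\mathbb E\big[\xi^SD_\xi(S,S')\big].$$
Apply Lemma 1 to $\xi\star\mu$, multiply by $g(\xi)$, and take expectations. This gives
$$\mathcal E_J(f)\le G\,\mathcal E_F(f).\tag{12}$$

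**Lower bound on $J$.** Let $S,S'$ be regular sets that do not clash. In $\xi^S\xi^{S'}$, keep only the terms in which each cluster $B$ of $S$ and of $S'$ is supplied by its own surviving copy of $B$. Such a copy contributes $1/(\nu\rho(B))$, which cancels its intensity in the Mecke formula. Hence
$$\mathbb E\frac{\xi^S\xi^{S'}}{g(\xi)}\ge\mathbb E\,\frac{\mathbf 1[\text{all added copies survive in }\Pi+S+S']}{g(\xi+x_S+x_{S'})}\ge\frac1{16}.$$
For the last step, parts (c) and (d) show that with probability at least $1/2$, the indicator is one and the denominator is at most $8$.

Let $e_1$ be the restriction of $\mu\otimes\mu$ to pairs that clash or have an irregular member. By Lemmas 9 and 15(b),
$$\mu\otimes\mu\le16J+e_1,\qquad\|e_1\|\le3\eta.\tag{13}$$

**Upper bound on $F$.** By Lemma 15(a), row $S$ of $F$ sums to at most $(1+\eta)\mu(S)$. For regular $S$, keep the terms of $\xi^S$ in which each cluster is supplied by a copy of itself. By the Mecke formula, the corresponding part of $F$ is
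$$F_*(S,S')=\mu(S)\,\mathbb E\big[\mathbf 1[\text{all added copies survive in }\Pi+S]\;D_{\xi(\Pi+S)}(S,S')\big].$$
Put $F_*(S,\cdot)=0$ for irregular $S$, and let $F_0=F-F_*\ge0$. By Lemmas 9 and 15(c),
$$\|F_0\|\le(1+\eta)-(1-\eta)^2\le3\eta.$$

Now let $S\ne S'$ be regular, and put $B=S'\setminus S$. If $|B|>r$, then $F(S,S')=0$. Otherwise, the walk in $F_*$ can move to $S'$ only if copies from $\Pi$ cover $B$. For each partition of $B$, (R1) gives $\prod_P\rho(P)\le K^r\rho(B)$. So (11) yields
$$F_*(S,S')\le K'\mu(S)\rho(S'\setminus S),\qquad K'=\kappa(\kappa\nu K)^r.$$
Since $F$ is symmetric, the same argument applies with $S$ and $S'$ exchanged. Taking the smaller of the two bounds,
$$F(S,S')\le K'w(S,S')+F_0(S,S')+F_0(S',S).$$
The pairs with an irregular member have total $F$-weight at most $2(1+\eta)\eta\le3\eta$. So there are symmetric weights $e_2\ge0$ such that, off the diagonal,
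$$F\le K'w+e_2,\qquad\|e_2\|\le9\eta.\tag{14}$$

Combining (12), (13) and (14) gives
$$\mathcal E_{\mu\otimes\mu}\le16GK'\,\mathcal E_w+\mathcal E_e,\qquad e=e_1+16Ge_2.$$
Here $\|e\|\le150G\eta$ and $16GK'=K^{O(1)}$. ∎

## E Fewer queries via single swaps

We prove Theorem 8. For $1\le j\le r$, define a distribution $q_j$ on $j$-sets as follows. Draw an $\ell$-set from $q$. If $j\le\ell$, keep a uniformly random $j$-subset of it. If $j>\ell$, add $j-\ell$ uniformly random new items. The probability $q_j(B)$ can be computed from constantly many table entries, and in both cases
$$q_j(B)\ge\frac{\rho(B)}{2^\ell Mn^{r-\ell}}.$$

From $S$, choose $j\in[r]$ uniformly, a uniform $j$-subset $A\subseteq S$, and $B\sim q_j$. If $B$ meets $S$, stay at $S$. Otherwise move to $S'=(S\setminus A)\cup B$ with probability
$$\min\Big\{1,\ \frac{\mu(S')q_j(A)}{\mu(S)q_j(B)}\Big\}.$$
This kernel $Q'$ is reversible with respect to $\mu$, and
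$$\mu(S)Q'(S,S')=\frac{\min\{\mu(S)q_j(B),\ \mu(S')q_j(A)\}}{r\binom kj}\ge\frac{w(S,S')}{r\kappa2^\ell Mn^{r-\ell}}.$$
Use this bound in place of Theorem 10 in the proof of Theorem 7. The choice of $\eta$ is unchanged, and now $C_1=n^{r-\ell}\cdot\text{poly}$. So $Q'$ mixes in time $n^{r-\ell}\cdot\text{poly}$. ∎
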